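\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\m}{\mathbf{m}}
\newcommand{\Kq}{\mathit{Kq}}
\newcommand{\Max}{\operatorname{Max}}

\begin{document}
\title{A Difficulty Criterion for Optimisation\\ under the Universal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolmogorov complexity does not determine how hard a function is to optimise. Everitt, Lattimore and Hutter asked for a criterion that does. We show that a function is hard exactly when it is a typical member of a distribution that is hard for every optimiser. The resulting measure agrees with a query version of Levin complexity, and with the logarithm of the time taken by the greedy optimiser for the universal distribution. The error is linear in the information that the function holds about the halting problem, and this is unavoidable. We also prove that the greedy optimiser, which never explores on purpose, is within a constant factor of optimal on every computable problem.
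\end{abstract}

\section{Introduction}

In black-box optimisation, an unknown function $f\colon X\to Y$ on a finite set can be examined only by evaluating it, and the aim is to reach a maximum with few evaluations. An engineer who tests wing shapes in a wind tunnel is in this position. A general theory of the task should say which functions are hard, and how to search when nothing specific is known about the function.

Under the uniform prior all optimisers perform alike, by the No Free Lunch theorems \cite{WM97}. Under Solomonoff's universal distribution they do not \cite{Str03,ELH14}. However, Everitt, Lattimore and Hutter \cite{ELH14} showed that the expected optimisation time under this distribution is still linear in $|X|$ for every optimiser, because needle-in-a-haystack functions are both simple and hard. They closed by asking for a criterion of difficulty to replace Kolmogorov complexity. They also contrasted optimisation with prediction, where the universal distribution has strong optimality properties \cite{Hut05,EHS26}, and named the conflict between exploration and exploitation as one obstacle.

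The mismatch between complexity and difficulty had been noticed before \cite{Eng00,BP06}, and empirical measures of difficulty are still being proposed \cite{GM26}. Black-box complexity \cite{DJW06} measures the difficulty of a \emph{class} of functions, and Yao's principle \cite{Yao77} explains it by a hard distribution. For a single function it always equals one. The usual way to give single instances a difficulty is to charge for the description of the algorithm, as in Levin complexity \cite{Lev73,Lev84}, instance complexity \cite{OKSW94} and Hern\'andez-Orallo's task difficulty \cite{HO15}. Such a definition says what witnesses easiness. It leaves open what witnesses hardness, and whether inference with the universal distribution achieves the resulting bound.

On the second point the known results are discouraging. Levin's method of interleaving all algorithms does give an optimiser that competes with each of them, but it has exploration built into its schedule. Bayesian agents with a universal prior may explore too little, and in general reinforcement learning they satisfy no invariance theorem \cite{Ors13,LH15}. Greedy search has constant-factor guarantees when there is no feedback \cite{FLT04} or under adaptive submodularity \cite{GK11}. With general feedback it can be exponentially slow even when it knows the true distribution.

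We first define the \emph{haystack complexity} of a function, which measures the hardest distribution of which the function is a typical member (Section~\ref{sec:diff}). We then show that the greedy optimiser for the universal distribution simulates every simple optimiser with constant slowdown (Section~\ref{sec:greedy}). Our main theorem follows: haystack complexity, query Levin complexity and the logarithm of the greedy optimiser's time coincide (Section~\ref{sec:main}). This answers the question of \cite{ELH14}, and may be read as Yao's principle for individual functions. Finally, we show that the greedy optimiser is optimal up to a constant factor on every computable problem, for every reference machine, and we determine the distribution of its optimisation time (Section~\ref{sec:opt}).

\section{Preliminaries}

We use the setting of \cite{ELH14}. A \emph{context} consists of two finite, lexicographically ordered sets of strings $X$ and $Y$, each containing $0$ and $1$. Let $n=|X|$. The set of points where $f\in Y^X$ takes its largest value is $\Max f$, and its elements are the \emph{maxima} of $f$.

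A \emph{trace} $h$ is a sequence of pairs in $X\times Y$ with distinct first components, which are its \emph{visited} points. The set of functions consistent with $h$ is $[h]$. An \emph{optimiser} $b$ assigns an unvisited point to each trace of length less than $n$. In a given context it is a finite table, and we do not require the table to depend computably on the context. The \emph{optimisation time} $T_b(f)$ is the first step at which $b$ probes a maximum of $f$.\footnote{The definition in \cite{ELH14} refers to $\max Y$, while the analysis of needle functions there uses $\max f$. We use $\max f$, which makes the time finite for all functions. The two agree whenever $f$ attains $\max Y$.}

We say that $b$ \emph{solves} $A\subseteq Y^X$ within $t$ probes if $T_b\le t$ on $A$. If $A_1,A_2$ can be solved within $t_1,t_2$ probes, then $A_1\cup A_2$ can be solved within $t_1+t_2$ probes: run the two optimisers in turn and answer repeated probes from memory.

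A \emph{weight} is a function $\nu\colon Y^X\to\mathbb Q_{\ge0}$. Its \emph{mass} is $|\nu|=\sum_f\nu(f)$, and it is a \emph{distribution} if $|\nu|=1$. We write $\nu\{\cdots\}$ for the total weight of the functions satisfying a condition, and $\nu|_A$ for the restriction to $A$. The expected optimisation time under $\mu$ is
\[
M^\mu(b)=\sum_f\mu(f)T_b(f).
\]
Randomised optimisers are mixtures of deterministic ones, so they cannot improve on $\min_bM^\mu(b)$. A \emph{computable problem} is a family of real-valued probability measures on $Y^X$ that is computable from the context.

Logarithms are binary. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the reference machine and on the number $\kappa$ in Definition~\ref{def:local}, and never on the context. We write $u\asymp v$ for $cv\le u\le Cv$.

\section{The universal distribution}

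Fix a universal prefix machine, and let $K$ be prefix complexity \cite{LV08}. \emph{All complexities are conditional on the context, and all algorithms receive the context as input.} For finite objects let
\[
\m(z)=2^{-K(z)},\qquad \m(z\mid y)=2^{-K(z\mid y)}.
\]
On $Y^X$ this is the universal distribution of \cite{ELH14}, apart from a bounded normalising factor that we omit. For an integer $i\ge0$ put
\[
i^*=(i,K(i)),\qquad w_i(f)=\m(i)\,\m(f\mid i^*).
\]

We need two standard tools \cite{LV08}. The first is the \emph{coding theorem}: a fixed lower semicomputable $\psi\ge0$ with $\sum_z\psi(z\mid y)\le1$ satisfies $\psi(z\mid y)\le C\m(z\mid y)$. It implies that for every distribution $\nu$,
\begin{equation}\label{eq:dom}
\nu(f)\le C\,2^{K(\nu\mid y)}\,\m(f\mid y),
\end{equation}
and likewise without $y$. The second is \emph{symmetry of information}, which gives $\m(i^*)\asymp\m(i)$ and $w_i(f)\asymp\m(f,i)$. An integer of absolute value $q$ can be described in $2\log(1+q)+C$ bits. Hence, for $q=|i-j|$,
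\begin{equation}\label{eq:smooth}
\m(j)\le C(1+q)^2\m(i),\qquad w_j\le C(1+q)^2w_i,\qquad K(j^*\mid i^*)\le C\log(2+q).
\end{equation}
For the last bound, describe $j-i$ and $K(j)-K(i)$.

Let $K'$ be prefix complexity with an oracle for the halting problem. The \emph{information in $f$ about the halting problem} is
\[
I(f)=\max\{0,\,K(f)-K'(f)\}.
\]
Kraft's inequality gives $\m\{I\ge r\}\le2^{-r}$, and so $\mu\{I\ge r\}\le C2^{K(\mu)-r}$ for every distribution $\mu$. Functions with large $I(f)$ are therefore rare in every computable problem.

\section{Difficulty measures}\label{sec:diff}

We introduce two measures. The first looks for a reason why a function is easy, and the second for a reason why it is hard.

\subsection{Query Levin complexity}

A function is easy if a simple optimiser solves it quickly. The following is Levin's $\mathit{Kt}$ \cite{Lev84} with probes in place of computation steps.

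\begin{definition}[Query Levin complexity]
$\Kq(f)=\min_b\,\{K(b)+\log T_b(f)\}$.
\end{definition}

No optimiser, however complex, is much faster than $2^{\Kq(f)}$ on more than a small set of functions. To show this we use a special case of a theorem of Jiang, Munagala and Wang.

\begin{lemma}[{\cite[Theorem 1]{JMW20}}]\label{le:committee}
Let finitely many voters each rank a finite set of candidates, with ties allowed. For every $k\ge1$ there is a set $S$ of at most $k$ candidates such that, for every candidate $b$, at most a fraction $32/k$ of the voters strictly prefer $b$ to all members of $S$.
\end{lemma}

\begin{proposition}\label{pr:lower}
For every optimiser $b$ and integer $r\ge1$,
\[
\m\{\Kq>\log T_b+Cr\}\le33\cdot2^{-r}.
\]
\end{proposition}

\begin{proof}
Given $r$ and $q=\lfloor2^r\m(Y^X)\rfloor$, approximate $K$ from above until the resulting weight $\nu\le\m$ has mass at least $q2^{-r}$. Then $|\m-\nu|\le2^{-r}$.

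Let the functions be voters, with multiplicities proportional to $\nu$, and let them rank the optimisers by optimisation time. By Lemma~\ref{le:committee} there is a set $S$ of at most $2^r$ optimisers such that, for all $b$,
\[
\nu\{T_b<\min_{b'\in S}T_{b'}\}\le32\cdot2^{-r}.
\]
The first such set can be computed from $r$ and $q$, so its members have complexity at most $Cr$. Outside a set of $\m$-weight $33\cdot2^{-r}$, some member is at least as fast as $b$.
\end{proof}

\subsection{Haystack complexity}

A \emph{needle function} is $1$ at one point and $0$ elsewhere. If the needle is uniform on $N$ points, then $t$ probes find it with probability at most $t/N$. We use this property to assign a size to any distribution.

\begin{definition}[Haystack size]
The \emph{haystack size} $N(\nu)\in[1,n]$ of a distribution $\nu$ is the largest $N$ such that $\nu\{T_b\le t\}\le t/N$ for all optimisers $b$ and integers $t\ge1$.
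\end{definition}

Any function can be added to a hard distribution with a tiny probability, so membership alone says nothing. The distribution must also be a good explanation of the function. In algorithmic statistics \cite{GTV01,VV04} this is measured by the \emph{optimality deficiency}
\[
\delta(f,\nu)=K(\nu)+\log\frac1{\nu(f)}-K(f),
\]
the number of bits wasted by describing $f$ as a sample from $\nu$. By \eqref{eq:dom}, $\delta\ge-C$. We call $f$ typical of $\nu$ when $\delta(f,\nu)$ is small.

\begin{definition}[Haystack complexity]
$H(f)=\max_\nu\,\{\log N(\nu)-2\delta(f,\nu)\}$, where $\nu$ ranges over the distributions with $\nu(f)>0$.
\end{definition}

The point mass on $f$ shows that $H(f)\ge-C$. Hence only the finitely many $\nu$ with $K(\nu)\le K(f)+\log n+C$ matter, and the maximum exists. The easy half of Yao's principle has the following counterpart.

\begin{proposition}\label{pr:weak}
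$H(f)\le\Kq(f)+C$ for every function $f$.
\end{proposition}

\begin{proof}
Fix $\nu$ and $b$, and let $N=N(\nu)$ and $q=\lfloor\log N-K(b)-\log T_b(f)\rfloor$. It suffices to show $2\delta(f,\nu)\ge q-C$. This is clear if $q\le0$.

Otherwise let $t=\lfloor N2^{-K(b)-q}\rfloor\ge T_b(f)$, and let $\nu'$ be $\nu$ conditioned on $\{T_b\le t\}$. This event has probability at most $2^{-K(b)-q}$, so $\nu'(f)\ge2^{K(b)+q}\nu(f)$. We can compute $\nu'$ from $\nu$, $q$ and a shortest program for $b$, so $K(\nu')\le K(\nu)+K(b)+2\log q+C$. Applying \eqref{eq:dom} to $\nu'$ gives
\[
\delta(f,\nu)\ge q-2\log q-C\ge q/2-C.\qedhere
\]
\end{proof}

\begin{example}\label{ex:address}
A needle function with a random needle has $K$, $\Kq$ and $H$ all close to $\log n$. A random Boolean function has $K$ close to $n$, while $\Kq$ and $H$ are bounded with high probability.

For an intermediate case, let $Y$ have three values, written $0<1<2$. Let $X$ consist of $\ell$ \emph{address points} and $2^\ell$ further points. For $z\in\{0,1\}^\ell$, the \emph{address function} $f_z$ spells out $z$ on the address points, is $2$ at the further point numbered $z$, and is $0$ elsewhere. For random $z$ it is as complex as a needle function, but $\Kq(f_z)\le\log\ell+C$.
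\end{example}

\section{Greedy optimisers}\label{sec:greedy}

The simplest way to use a prior is to probe the point that currently looks best.

\begin{definition}[Greedy optimiser]
An optimiser is \emph{greedy} for a prior $\xi$ if, after each trace $h$, it probes an unvisited point $x$ that maximises
\[
\xi\{f\in[h]: x\in\Max f\text{ and no point visited in $h$ is in }\Max f\}.
\]
It is \emph{Bayes-optimal} for $\xi$ if it minimises $M^\xi$.
\end{definition}

Greed usually fails. Let $\mu$ be uniform on the address functions. An address point is never a maximum, so the greedy optimiser for $\mu$ does not read the address. It needs $(2^\ell+1)/2$ probes on average, where $\ell+1$ suffice. We will see that the greedy optimiser for $\m$ needs only $O(\ell)$ on average.

\subsection{Local optimality}

For the optimiser $a$ under study, write $T=T_a$, and let $\sigma_x(f)$ be the step at which $a$ probes $x$ on $f$. Our results use only the following property of $a$.

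\begin{definition}[Local optimality]\label{def:local}
Fix $\kappa\ge1$. The optimiser $a$ is \emph{locally optimal} if, for every trace $h$ that it produces, of length $v$ say, and every unvisited $x$,
\begin{equation}\label{eq:local}
\sum_{f\in[h]:\,x\in\Max f}\m(f)\,(T(f)-v)^+\le\kappa\,\m\{f\in[h]:v<T(f)\le\sigma_x(f)\}.
\end{equation}
\end{definition}

For $\kappa=1$ this says that nothing is gained by moving a single probe forward. Moves of this kind are used in local search for min-sum covering \cite{HLW22}.

\begin{lemma}\label{le:local}
Every greedy optimiser and every Bayes-optimal optimiser for $\m$ is locally optimal with $\kappa=1$.
\end{lemma}

\begin{proof}
All sets in this proof are subsets of $[h]$. The left side of \eqref{eq:local} equals $\sum_{s\ge v}\m\{T>s,\ x\in\Max f\}$. Split the $s$th term according to the trace of length $s$. Only traces that have not visited $x$ contribute. On each of them, a greedy optimiser picks a point that is at least as good as $x$. So the $s$th term is at most $\m\{T=s+1\le\sigma_x\}$, and summing over $s$ gives \eqref{eq:local}.

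Now let $a$ be Bayes-optimal. Modify it to probe $x$ directly after $h$ and then continue as before, skipping $x$. Only functions with $T>v$ are affected. Their time becomes $v+1$ if $x\in\Max f$. It grows by one if $x\notin\Max f$ and $T<\sigma_x$, and otherwise stays the same. Optimality gives
\[
\sum_{f:\,T(f)>v,\ x\in\Max f}\m(f)(T(f)-v-1)\le\m\{x\notin\Max f,\ v<T<\sigma_x\}.
\]
Add $\m\{x\in\Max f,\ T>v\}$ to both sides, and note that $x\in\Max f$ implies $T\le\sigma_x$.
\end{proof}

The proof works for any prior. Hence greedy and Bayes-optimal optimisers for any prior within constant factors of $\m$ are locally optimal with a constant $\kappa$. This includes the universal distribution defined by feeding coin flips to the reference machine.

\subsection{Exploration without trying}

We next collect the probes that simple optimisers would make, within a total budget of $2^i$.

\begin{definition}
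For integers $i,e\ge0$, let $L_{i,e}(f)$ be the union, over all optimisers $b$, of the points that $b$ probes on $f$ in its first $\lfloor2^i\m(b\mid i,e)\rfloor$ steps. Put $L_i=L_{i,K(i)}$ and
\[
\tau_i(f)=\min\Big\{T(f),\ \max_{x\in L_i(f)}\sigma_x(f)\Big\},
\]
where the maximum of the empty set is $0$.
\end{definition}

By Kraft's inequality, $|L_{i,e}(f)|\le2^i$. At time $\tau_i$, the optimiser $a$ has either found a maximum or probed all of $L_i(f)$. We record two immediate facts, where $c_0$ is a suitable integer constant.
\begin{enumerate}[label=(L\arabic*)]
\item If $i\ge K(b)+\log t+c_0$, then $L_i(f)$ contains the first $t$ probes of $b$ on $f$.
\item If $L_i(f)$ contains a maximum of $f$, then $\tau_i(f)=T(f)$.
\end{enumerate}
Let $W_i=\{f:2^{i-1}<T(f)\le2^i\}$.

\begin{theorem}[Simulation]\label{th:sim}
Let $a$ be locally optimal. For all integers $i\ge0$ and $\lambda,r\ge1$:
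\begin{enumerate}[label=(\alph*)]
\item $\m\{\tau_i>\lambda2^i\mid i^*\}\le C\exp(-c\lambda^{1/10})$;
\item $\m\{T=\tau_i>\lambda2^i\}\le C\,\m(i)\exp(-c\lambda^{1/10})$;
\item $\m(W_i)\le C\,\m(i)$;
\item $\m\{f\in W_i:H(f)<i-Cr\}\le C\,2^{-r}\m(i)$.
\end{enumerate}
\end{theorem}

The reason for (a) is that the universal distribution is optimistic about informative points. If a simple optimiser would probe $x$ on $f$, then the function obtained from $f$ by planting a maximum at $x$ is not much more complex than $f$. So $x$ has a fair chance of being a maximum, and even a greedy optimiser must soon try it.

Used directly, this idea loses an unbounded factor $2^{K(i)}$ for naming the time scale. Most of the proof goes into removing that factor. We show that the functions which keep $a$ busy for about $2^i$ steps are mostly typical of haystacks of about that size, so their descriptions have already paid for $i$. The proof is in the Appendix.

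\section{The Criterion}\label{sec:main}

We can now show that the two difficulty measures agree, and that a greedy optimiser realises them. Let $\Delta(f)$ be the largest difference between two of the three numbers
\[
H(f),\qquad\Kq(f),\qquad\log T_a(f).
\]

\begin{theorem}[Haystack theorem]\label{th:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every locally optimal $a$ and every integer $r\ge1$,
\[
\m\{\Delta>Cr\}\le C2^{-r}.
\]
Consequently $\mu\{\Delta>Cr\}\le C2^{K(\mu)-r}$ for every distribution $\mu$.
\item Let $a$ be the lexicographically first greedy optimiser for $\m$, or the first Bayes-optimal one. Then every function $f$ satisfies
\[
\Delta(f)\le C\,(1+I(f)).
\]
In particular, $|H(f)-\Kq(f)|\le C(1+I(f))$ for every $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Summing Theorem~\ref{th:sim}(d) over $i$ shows that $\log T\le H+Cr$ outside a set of $\m$-weight $C2^{-r}$. Proposition~\ref{pr:weak} gives $H\le\Kq+C$ everywhere. Proposition~\ref{pr:lower} gives $\Kq\le\log T+Cr$ outside a set of weight $33\cdot2^{-r}$. These three inequalities prove the first claim of (i), and \eqref{eq:dom} gives the second.

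For (ii), an oracle for the halting problem computes $K$ exactly. It therefore computes $a$ and the rational numbers $2^{H(f)}$ and $2^{\Kq(f)}$. Take an integer $C_1$ for which (i) holds. The oracle can decide membership in the sets $E_r=\{\Delta>C_1r\}$, and the function $\sum_{r\ge1}2^rr^{-2}\m|_{E_r}$ has bounded mass. By the coding theorem relative to the oracle, each $f\in E_r$ satisfies
\[
K'(f)\le K(f)-r+2\log r+C.
\]
Thus $\Delta(f)>C_1r$ implies $r\le2I(f)+C$, which is the claim.
\end{proof}

The error does not grow with $|X|$ or $|Y|$. Up to this error, every function and every time bound fall under one of two cases. Either a simple optimiser solves the function within the bound, or the function is typical of a distribution on which every optimiser is likely to exceed it.

The term $I(f)$ cannot be removed. Exceptions of the same kind occur in the theorem of Epstein and Levin on simple members of sets \cite{EL11}.

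\begin{proposition}\label{pr:exotic}
In every context there is a function with $H(f)\le C$, $\Kq(f)\ge\log n-1$ and $I(f)\le\log n+C$.
\end{proposition}

\begin{proof}
Let $V$ be the union, over all $b$, of the first $\lfloor n\,\m(b)/2\rfloor$ probes of $b$ on the zero function. Then $|V|\le n/2$. Let $f$ be $0$ on $V$ and $1$ elsewhere. Every $b$ has $T_b(f)\ge n\,\m(b)/2$, so $\Kq(f)\ge\log n-1$. The set $V$ can be enumerated, so it can be computed from its size. Hence $I(f)\le K(f)\le\log n+C$.

Let $D$ be the set of functions with at least $n/2$ maxima, so that $f\in D$. Let $\nu(f)>0$. Averaging over the first probe shows that $\nu(D)\le2/N(\nu)$. Applying \eqref{eq:dom} to $\nu$ conditioned on $D$ gives $\delta(f,\nu)\ge\log N(\nu)-C$. Hence $H(f)\le C$.
\end{proof}

Even on exceptional functions, a greedy optimiser loses at most a factor polynomial in their complexity.

\begin{corollary}\label{co:all}
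If $a$ is locally optimal, then $T_a(f)\le C(1+K(f))^{10}\,2^{\Kq(f)}$ for every $f$.
\end{corollary}

\begin{proof}
For $i=\lceil\Kq(f)\rceil+c_0$, (L1) and (L2) give $\tau_i(f)=T(f)$. If $T(f)>\lambda2^i$, then Theorem~\ref{th:sim}(b) gives $2^{-K(f)}\le C\exp(-c\lambda^{1/10})$. So $\lambda\le C(1+K(f))^{10}$.
\end{proof}

\section{Universal Optimality}\label{sec:opt}

\subsection{Computable problems}

Suppose that the target function is drawn from an unknown distribution $\mu$. Dominance gives only $M^\mu(a)\le C2^{K(\mu)}M^\m(a)$. This says nothing, since $M^\m(a)$ is of order $n$ \cite{ELH14}. The next theorem replaces $M^\m(a)$ by the best time achievable with full knowledge of $\mu$.

\begin{theorem}[Greed is universally optimal]\label{th:opt}
Let $a$ be locally optimal, for example greedy for $\m$. Every distribution $\mu$ satisfies
\[
M^\mu(a)\le C\,2^{K(\mu)}(1+K(\mu))^{10}\,\min_bM^\mu(b).
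\]
For every computable problem $\mu$ there is a constant $C_\mu$ such that $M^\mu(a)\le C_\mu\min_bM^\mu(b)$ in all contexts.
\end{theorem}

\begin{proof}
Let $k=K(\mu)$, and let $b$ be the first optimiser that minimises $M^\mu$. Then $K(b)\le k+c_1$ for an integer constant $c_1$. For $j\ge0$ let $A_j=\{2^{j-1}<T_b\le2^j\}$. If $\mu(A_j)>0$, let $\mu_j$ be $\mu$ conditioned on $A_j$, and put $i=j+k+c_0+c_1$. By (L1) and (L2), $\tau_i=T$ on $A_j$.

From $i$ and a shortest program for $\mu$ we can compute $k$, $j$ and $\mu_j$. So $K(\mu_j\mid i^*)\le k+C$. By \eqref{eq:dom} and Theorem~\ref{th:sim}(a),
\[
\mu_j\{T>\lambda2^i\}\le\min\{1,\ C2^k\exp(-c\lambda^{1/10})\}.
\]
Summing over $\lambda$ gives $M^{\mu_j}(a)\le C(1+k)^{10}2^{k+j}$. The first claim follows, because $\sum_j\mu(A_j)2^j\le2M^\mu(b)$.

For a computable problem, compute from the context a weight $\nu\ge\mu$ with $|\nu|\le1+1/n$, and let $\mu'=\nu/|\nu|$. Then $K(\mu')$ is bounded independently of the context. Also $M^\mu(a)\le2M^{\mu'}(a)$, and $M^{\mu'}(b)\le M^\mu(b)+1\le2M^\mu(b)$ for all $b$. Apply the first claim to $\mu'$.
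\end{proof}

The theorem includes an invariance result. A change of reference machine changes the expected time of the greedy optimiser, or of the Bayes-optimal one, by at most a constant factor on each computable problem.

The dependence on $\mu$ is optimal up to the polynomial factor. For $2\le2^k\le n$, every optimiser needs at least $2^k$ probes on some needle function whose needle is among the first $2^k$ points. The point mass on that function has complexity at most $k+2\log k+C$, and its optimal time is $1$. Incomputability is necessary too. For a computable optimiser, placing the needle at the last point that it probes on the zero function gives a computable problem on which it loses a factor $n$.

The same optimiser also does well when a good value is wanted within a limited budget.

\begin{corollary}
Let $a$ be locally optimal, $\mu$ a distribution, $b$ an optimiser, and $t,\lambda\ge1$ integers. With $\mu$-probability at least $1-C2^{K(\mu)}\exp(-c\lambda^{1/10})$, the best value that $a$ sees within $C\lambda2^{K(b)}t$ probes is at least the best value that $b$ sees within $t$ probes.
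\end{corollary}

\begin{proof}
Let $i=K(b)+\lceil\log t\rceil+c_0$. By (L1), at time $\tau_i$ the optimiser $a$ has found a maximum or has made all of the first $t$ probes of $b$. Now use \eqref{eq:dom} and Theorem~\ref{th:sim}(a).
\end{proof}

\subsection{The size of the free lunch}

Finally we return to functions drawn from $\m$ itself. The order of magnitude of the optimisation time turns out to follow the universal distribution on the integers.

\begin{theorem}\label{th:law}
There is a constant $C_2$ such that, for every locally optimal $a$ and every $k\ge0$ with $2^{k+1}\le n$,
\[
\m\{2^k<T_a\le C_22^k\}\asymp2^{-K(k)}.
\]
\end{theorem}

\begin{proof}
For any fixed $C_2$, the upper bound follows from Theorem~\ref{th:sim}(c) and \eqref{eq:smooth}.

For the lower bound, let $\nu$ be uniform on the needle functions with a needle among the first $2^{k+1}$ points. Then $\nu\{T\le2^k\}\le1/2$. Apply (L1) and (L2) to the optimiser that probes $X$ in order. For a suitable $i=k+C$, they give $\tau_i=T$ on the support of $\nu$. Since $K(\nu\mid i^*)\le C$, \eqref{eq:dom} and Theorem~\ref{th:sim}(a) give $\nu\{T>C_22^k\}\le1/4$ for large enough $C_2$. So the event in question has $\nu$-probability at least $1/4$. Finally, $K(\nu)\le K(k)+C$, and hence $\m\ge c2^{-K(k)}\nu$.
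\end{proof}

This puts the linear lower bound of \cite{ELH14} in perspective. The top scale $k\approx\log n$ is simple given the context. It therefore has constant probability, and it alone makes the expectation linear. The expectation hides all smaller scales, which is where the advantage over blind search can be exponential.

\section{Conclusion}

We have characterised the difficulty of optimising an individual function. Unless the function holds information about the halting problem, it is hard exactly when it is typical of a large haystack (Theorem~\ref{th:main}). The needle functions of \cite{ELH14} thus illustrate the only source of hardness for such functions.

We have also shown that, in noise-free optimisation, the universal distribution needs no separate mechanism for exploration. Always probing the most probable new maximum is optimal up to a constant factor on every computable problem (Theorem~\ref{th:opt}). It can be exponentially better than applying the same rule with the true distribution.

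As with Solomonoff induction, these results describe an ideal. The optimiser is incomputable, and the constants may be large. We do not know whether the factor $(1+K(f))^{10}$ in Corollary~\ref{co:all} can be removed for greedy optimisers, or whether greed still suffices when evaluations are noisy.

\appendix
\section*{Appendix}

This appendix proves Theorem~\ref{th:sim}. Throughout, $a$ is locally optimal and $T=T_a$. The first lemma makes the planting argument precise.

\begin{lemma}[Planting]\label{le:plant}
For all integers $i,u\ge0$,
\[
\sum_gw_i(g)\,(\tau_i(g)-u)^+\le C\,2^i\,\m\{T=\tau_i>u\}.
\]
\end{lemma}

\begin{proof}
Let $g^x$ be $g$ with its value at $x$ replaced by $\max Y$. Then $x\in\Max g^x\subseteq\Max g\cup\{x\}$. The optimiser $a$ acts in the same way on $g$ and $g^x$ until it probes $x$. Therefore
\begin{equation}\label{eq:planttime}
T(g^x)\ge\min\{T(g),\sigma_x(g)\}.
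\end{equation}
The sets $L_{i,e}(g)$ are uniformly enumerable and have at most $2^i$ elements. So the function
\[
f\mapsto\sum_{i,e}\m(i,e)\sum_g\m(g\mid i,e)\,2^{-i}\,\big|\{x\in L_{i,e}(g):g^x=f\}\big|
\]
is lower semicomputable and has mass at most $1$. Apply the coding theorem, keep only the term with the given $i$ and $e=K(i)$, and use $\m(i^*)\asymp\m(i)$. For $\rho=c\,2^{-i}w_i$ with a small constant $c$, we get
\begin{equation}\label{eq:plantmass}
\sum_{g:\,x\in L_i(g),\ g^x=f}\rho(g)\le\m(f)\qquad\text{for all $x$ and $f$.}
\end{equation}

We claim that every trace $h$ produced by $a$, of length $v$ say, satisfies
\begin{equation}\label{eq:induct}
\sum_{g\in[h]}\rho(g)(\tau_i(g)-v)^+\le\kappa\,\m\{g\in[h]:T(g)=\tau_i(g)>v\}.
\end{equation}
Summing over the traces of length $u$ then proves the lemma, which is trivial for $u\ge n$.

We prove the claim by downward induction on $v$. If $h$ has visited all of $L_i(g)$ for every $g\in[h]$, the left side is zero. This covers $v=n$. Otherwise some optimiser $b$, run on some $g\in[h]$, leaves the visited points within its allotted steps. The first unvisited point $x$ that it probes depends only on $b$ and $h$. Hence $x\in L_i(g)$ for \emph{every} $g\in[h]$. On $[h]$ it follows that $T\le\sigma_x$ implies $T=\tau_i$, and that
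\[
(\tau_i-v)^+=(\min\{T,\sigma_x\}-v)^++(\tau_i-\sigma_x)^+.
\]

If $g\in[h]$, then $g^x\in[h]$. By \eqref{eq:planttime}, \eqref{eq:plantmass} and \eqref{eq:local}, the first term therefore contributes at most
\[
\sum_{f\in[h]:\,x\in\Max f}\m(f)(T(f)-v)^+\le\kappa\,\m\{f\in[h]:v<T=\tau_i\le\sigma_x\}.
\]
For the second term, partition $[h]$ by the trace of $a$ up to and including the probe of $x$. These traces are longer than $h$. By induction, the second term contributes at most $\kappa\,\m\{f\in[h]:T=\tau_i>\sigma_x\}$. Adding the two bounds gives \eqref{eq:induct}.
\end{proof}

The left side of Lemma~\ref{le:plant} involves $w_i$, while the right side involves $\m$. To compare the two weights we cut $\m$ into pieces of definite difficulty.

\begin{definition}
Let $j\ge0$ be an integer. A weight $\nu$ is \emph{$j$-hard} if $\nu\{T_b\le t\}\le t2^{-j}|\nu|$ for all optimisers $b$ and integers $t\ge1$. It is a \emph{$j$-block} if, in addition, its support can be solved within $2^{j+2}$ probes.
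\end{definition}

Both properties are decidable. Every weight is $0$-hard, and a sum of $j$-hard weights is $j$-hard. The next lemma uses greedy decomposition by density, a device familiar from scheduling and covering \cite{Sid75,FLT04}. Its role is like that of the hard-core lemma \cite{Imp95}.

\begin{lemma}[Decomposition]\label{le:peel}
Every $A\subseteq Y^X$ has subsets $A_0,A_1,\dots$, possibly empty, such that $\m|_{A_j}$ is a $j$-block and $\m(A)\le8\sum_j\m(A_j)$.
\end{lemma}

\begin{proof}
Start with $R=A$. While $R$ is non-empty, choose $b$ and $1\le t\le n$ to maximise the \emph{rate} $\m(R\cap\{T_b\le t\})/t$, and remove $\{T_b\le t\}$ from $R$. The rates lie in $(0,1]$ and do not increase. Let $G_k$ be the set of functions removed at rates in $(2^{-k-1},2^{-k}]$.

Consider a non-empty $G_k$. Put $N_k=2^k\m(G_k)$, and let $t_k$ be the sum of the times $t$ used to remove it. Then $G_k$ can be solved within $t_k$ probes, and $1\le t_k<2N_k$. When the removal of $G_k$ began, no rate exceeded $2^{-k}$. So for all $b$ and $t$,
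\[
\m(G_k\cap\{T_b\le t\})\le t2^{-k}=t\,\m(G_k)/N_k.
\]
Hence $\m|_{G_k}$ is a $j$-block for $j=\max\{0,\lfloor\log N_k\rfloor\}$, and $2^{j-k-1}<\m(G_k)<2^{j-k+1}$.

For each $j$ that occurs, let $A_j$ be the corresponding $G_k$ with the smallest $k$. The last inequalities and a geometric sum show that all the $G_k$ corresponding to $j$ have total weight at most $8\m(A_j)$.
\end{proof}

The following lemma is an analogue of the counting theorem for prefix complexity \cite{LV08}, with difficulty in place of cardinality.

\begin{lemma}[Counting]\label{le:count}
Let $s\ge1$ be an integer. If $\nu\le\m$ is $j$-hard and its support can be solved within $2^{j+s}$ probes, then $|\nu|\le Cs^3\m(j)$.
\end{lemma}

\begin{proof}
Let $\gamma(j,s)$ be the supremum of the masses of such weights. Since $K$ is integer-valued and approximable from above, the condition $\nu\le\m$ is semidecidable. So $\gamma$ is lower semicomputable.

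Fix $s$ and a residue class modulo $s+2$, and choose such a weight $\nu_j$ for each $j$ in the class. The supports of the $\nu_{j'}$ with $j'<j$ can together be solved within $\sum_{j'}2^{j'+s}\le2^{j-1}$ probes. So at least half of the mass of $\nu_j$ lies outside them. These halves live on disjoint sets and are bounded by $\m$, which gives $\sum_j|\nu_j|\le2$.

Adding the classes, we get $\sum_j\gamma(j,s)\le2(s+2)\le6s$. Now apply the coding theorem to $j\mapsto\sum_s\gamma(j,s)/(12s^3)$.
\end{proof}

Next we gather the heavy $j$-blocks into a single hard weight with a short description.

\begin{lemma}[Collecting]\label{le:collect}
There are an integer constant $d\ge1$ and sets $S_{j,r}\subseteq Y^X$, for integers $j\ge0$ and $r\ge1$, with the following properties.
\begin{enumerate}[label=(S\arabic*)]
\item If $\m|_A$ is a $j$-block and $A\cap S_{j,r}=\emptyset$, then $\m(A)<2^{-r}\m(j)$.
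\item If $f\in S_{j,r}$, then $\m(f)\le Cr^5w_j(f)$.
\item If $f\in S_{j,r}$, then $H(f)\ge j-Cr$.
\item If $f\in S_{j,r}$, then $\tau_{j+dr}(f)=T(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the following process with input $(j,e,r)$. Start with $\eta=0$. In each round, search exhaustively for a $j$-block $\nu$ such that
\[
|\nu|\ge2^{-r-e}\qquad\text{and}\qquad\eta(f)<\nu(f)\le\m(f)\text{ on the support of }\nu.
\]
When one is found, add it to $\eta$. The conditions are semidecidable, so the process is effective, although a search may run forever.

After $R\ge1$ rounds, $\eta$ is $j$-hard, $\eta\le2\m$, and the support of $\eta$ can be solved within $R2^{j+2}$ probes. Let $e=K(j)$. Lemma~\ref{le:count}, applied to $\eta/2$, gives
\[
R\,2^{-r}\m(j)\le|\eta|\le C(3+\log R)^3\,\m(j).
\]
So the process completes at most $2^{Cr}$ rounds, and $|\eta|\le C_3r^3\m(j)$ for an integer constant $C_3$. From now on $\eta$ denotes the final weight for $e=K(j)$. Define
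\[
S_{j,r}=\{f:\eta(f)\ge\m(f)\}.
\]

(S1). If $A$ were a counterexample, then $\m|_A$ would allow another round.

(S2). For arbitrary $e$, stop the process before its mass would exceed $C_3r^32^{-e}$, and call the limit $\eta_{j,e,r}$. This limit is lower semicomputable, and it equals $\eta$ when $e=K(j)$. The function
\[
\psi(f\mid j,e)=\sum_{r\ge1}\frac{2^e\,\eta_{j,e,r}(f)}{2C_3r^5}
\]
has mass at most $1$. The coding theorem gives $\eta(f)\le Cr^5w_j(f)$, and (S2) follows.

(S3). We may assume $\eta\ne0$. The weight $\eta$ can be computed from $j^*$, $r$ and the number of completed rounds. Thus $K(\eta\mid j^*)\le Cr$, and the distribution $\bar\eta=\eta/|\eta|$ has $K(\bar\eta)\le K(j)+Cr$. For $f\in S_{j,r}$ we have $\bar\eta(f)\ge\m(f)/(C_3r^3\m(j))$. The two occurrences of $K(j)$ cancel, leaving $\delta(f,\bar\eta)\le Cr$. Since $N(\bar\eta)\ge2^j$, this proves (S3).

(S4). From the same data we can compute an optimiser $b$ that solves the support of $\eta$ within $2^{j+Cr}$ probes. Let $i=j+dr$. By \eqref{eq:smooth},
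\[
K(b\mid i^*)\le Cr+C\log(2+dr)\le Cr\log(2+d),
\]
where $C$ does not depend on $d$. For a large enough constant $d$, the allotment $\lfloor2^i\m(b\mid i^*)\rfloor$ therefore covers these probes for all $r\ge1$. Now apply (L2).
\end{proof}

Call $f\in W_k$ \emph{$r$-regular} if $f\in S_{j,s}$ for some $j$ and $s$ with $k-8dr\le j\le k$ and $1\le s\le5r$. By (S2), (S3) and \eqref{eq:smooth}, every $r$-regular $f\in W_k$ satisfies
\begin{equation}\label{eq:regular}
\m(f)\le Cr^7w_k(f)\qquad\text{and}\qquad H(f)\ge k-Cr.
\end{equation}
We will bound the weight of the remaining functions in terms of the worst mean slowdown
\[
B=\sup_{i\ge0}\ 2^{-i}\sum_f\m(f\mid i^*)\,\tau_i(f).
\]
At this stage we only know that $B\le n$. None of the constants below depends on $B$.

\begin{lemma}[Regularity]\label{le:regular}
For all integers $k\ge0$ and $r\ge1$,
\[
\m\{f\in W_k:f\text{ is not $r$-regular}\}\le C(1+B)\,2^{-r}\m(k).
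\]
\end{lemma}

\begin{proof}
For $0\le j\le k$ write $q=k-j$ and $r_j=r+\lfloor q/(2d)\rfloor$. Apply Lemma~\ref{le:peel} to
\[
A=W_k\setminus\bigcup_{j\le k}S_{j,r_j}.
\]
The optimiser $a$ solves $A$ within $2^k$ probes, so $A_j$ is empty for $j>k$. By (S1) and \eqref{eq:smooth},
\[
\m(A)\le8\sum_{j\le k}2^{-r_j}\m(j)\le C2^{-r}\m(k)\sum_{q\ge0}(1+q)^22^{-q/(2d)}\le C2^{-r}\m(k).
\]

If $q\le8dr$, then $r_j\le5r$, and all functions in $W_k\cap S_{j,r_j}$ are $r$-regular.

It remains to consider $q>8dr$. Let $i=j+dr_j$. Then $dr_j\le5q/8$, and so $3q/8\le k-i\le q$. Each $f\in W_k\cap S_{j,r_j}$ satisfies $\tau_i(f)=T(f)>2^{k-1}$ by (S4). It also satisfies $\m(f)\le Cq^7w_i(f)$ by (S2) and \eqref{eq:smooth}. Markov's inequality gives
\[
\m(W_k\cap S_{j,r_j})\le Cq^7\,B\,2^{i-k+1}\m(i)\le CB\,q^9\,2^{-3q/8}\m(k).
\]
The sum of these bounds over $q>8dr$ is at most $CB2^{-r}\m(k)$.
\end{proof}

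Combining this lemma with Lemma~\ref{le:plant} will bound $B$ by a constant plus half of $B$. The tail bounds then follow from the same inequality.

\begin{proof}[Proof of Theorem~\ref{th:sim}]
Fix $i$, and write $P=\m(\cdot\mid i^*)$ and $Z=\tau_i/2^i$. For integers $\lambda\ge0$ let
\[
\varphi(\lambda)=\sum_fP(f)(Z(f)-\lambda)^+,\qquad F(\lambda)=\frac{\m\{T=\tau_i>\lambda2^i\}}{\m(i)}.
\]
Lemma~\ref{le:plant} says that $\varphi(\lambda)\le CF(\lambda)$.

\emph{Step 1: a reverse inequality.} Let $\lambda,r\ge1$. A function $f$ counted in $F(\lambda)$ lies in $W_{i+q}$, where $q=\lceil\log Z(f)\rceil\ge1$. If $f$ is $(r+q)$-regular, then \eqref{eq:regular} and \eqref{eq:smooth} give $\m(f)\le C(r+q)^9w_i(f)$. By Lemma~\ref{le:regular} and \eqref{eq:smooth}, the other functions have total weight at most
\[
\sum_{q\ge1}C(1+B)2^{-r-q}\m(i+q)\le C(1+B)2^{-r}\m(i).
\]
Hence
\[
F(\lambda)\le C\sum_{f:\,Z(f)>\lambda}P(f)\big(r+1+\log Z(f)\big)^9+C(1+B)2^{-r}.
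\]
For $z>\lambda\ge1$ we have $\log z\le\log\lambda+\log(1+z-\lambda)$. So for every $\varepsilon>0$ there is a $C_\varepsilon$ with
\[
(r+1+\log z)^9\le C_\varepsilon(r+\log\lambda)^9+\varepsilon(z-\lambda).
\]
The last term contributes $C\varepsilon\varphi(\lambda)$, which is at most $F(\lambda)/2$ for a small enough constant $\varepsilon$. Moving it to the left and using $\varphi\le CF$ again, we obtain
\begin{equation}\label{eq:master}
\varphi(\lambda)+F(\lambda)\le C(r+\log\lambda)^9\,P\{Z>\lambda\}+C(1+B)2^{-r}.
\end{equation}

\emph{Step 2: $B$ is bounded.} We have $\varphi(0)\le1+\varphi(1)$, and $B$ is the supremum of $\varphi(0)$ over $i$. Taking $\lambda=1$ in \eqref{eq:master} gives
\[
B\le Cr^9+C(1+B)2^{-r}\qquad\text{for every }r\ge1.
\]
Choose a constant $r$ with $C2^{-r}\le1/2$. Since $B$ is finite, it follows that $B\le C$.

Part (d) now follows from Lemma~\ref{le:regular} and \eqref{eq:regular}. Part (c) follows from the same two statements with $r=1$, because $|w_k|\le\m(k)$.

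\emph{Step 3: the tails.} Fix $\lambda\ge1$, and put $r=\lceil\lambda^{1/10}\rceil$. For integers $1\le l\le\lambda$ we have $\log l\le Cr$ and $P\{Z>l\}\le\varphi(l-1)-\varphi(l)$. With $Q=Cr^9$ and $\theta=C2^{-r}$, inequality \eqref{eq:master} gives $\varphi(l)\le Q(\varphi(l-1)-\varphi(l))+\theta$. Equivalently,
\[
\varphi(l)-\theta\le\frac Q{1+Q}\,\big(\varphi(l-1)-\theta\big).
\]
Iterating from $\varphi(0)\le B\le C$ yields
\[
\varphi(\lambda)\le\theta+C\exp\big(-\lambda/(1+Q)\big)\le C\exp(-c\lambda^{1/10}).
\]
The final bound also holds for $\lambda=0$. Since $P\{Z>\lambda\}\le\varphi(\lambda-1)$, this proves (a). Substituting (a) into \eqref{eq:master} with the same $r$, and decreasing $c$ to absorb the polynomial factor, proves (b).
\end{proof}

\end{document}
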